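\documentclass[letterpaper, conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\begin{document}

\title{Adaptive Observer of Physical States for Polynomial Systems with an Unknown Smooth Output Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive observer is developed that uses no model of the sensor. The plant is control-affine, accessible, polynomial in its state and unknown parameters, and stays in a known compact set. The output is an unknown smooth function of the state whose observability matrix of a given order has rank at least $\rho$, uniformly along the trajectory. It is proved that the physical state can be reconstructed arbitrarily fast if and only if no two admissible plants in different states have a common local factor of dimension at least $\rho$. The observer is finite-dimensional and uses a probing signal of arbitrarily small amplitude. Without noise, it converges exponentially as the probing frequency grows. For controllable single-input linear plants of order $n\ge2$ with observable linearization, the price of the missing model is found exactly. One short experiment with a suitable bounded input determines the characteristic polynomial, and the canonical state up to an equilibrium shift, if the sensor has $n+1$ continuous derivatives. No bounded input does so if the last derivative is merely bounded. With $s\ge n+2$ bounded derivatives and noise level $\nu$, the optimal error is of order $\nu^{1-n/s}$.
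\end{abstract}

\section{Introduction}

Classical adaptive observers \cite{carroll,kreis} estimate the parameters and the state of a linear plant in a canonical basis. Applications usually need the physical state instead. Glushchenko and Lastochkin recovered it for plants whose matrices are known polynomials of unknown parameters \cite{gl22}. In \cite{gl23} they used the parameter estimation-based technique \cite{gpebo} to obtain the estimate from an algebraic equation. This also allowed the output vector to be unknown. It is then natural to ask how much an observer has to know about its sensor at all.

Related work treats disturbances \cite{gl23b}, nonlinear parametrizations \cite{tyukin}, other filter structures \cite{afri} and the solvability of the design for nonlinear plants \cite{yi26}. Two restrictions are common to these designs:
\begin{enumerate}
\item[\textbf{S1.}] the output map is known, or belongs to a known finite-dimensional family;
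\item[\textbf{S2.}] the regression equation is derived from that family, so it fails if the sensor has an unmodelled curvature or responds to unmodelled state components.
\end{enumerate}

Unknown output maps do occur in neighbouring fields. Wiener system identification \cite{greblicki,bai} deals with a stable linear block followed by an unknown scalar curve. In \cite{richid} a linear state is learned from nonlinear observations, provided that a decoder exists in a known function class.

The closest results come from realization theory. The Chen--Fliess series of an analytic system determines its minimal realization up to a change of coordinates \cite{sussmann,fliess83}, which is the basis of the identifiability test \cite{vajda}. Moreover, one smooth input can distinguish all analytic systems that are distinguishable \cite{sontagwang}. These are uniqueness theorems. They rely on analyticity of the output map and on infinitely many exact coefficients, and they give no observer or error bound.

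The aim of this paper is to find when the physical state can be reconstructed without a sensor model, and at what cost. To my knowledge, the following results are new.
\begin{enumerate}
\item[\textbf{F1.}] For accessible polynomial plants on compact sets and smooth sensors of a given observability rank, a necessary and sufficient condition for arbitrarily fast reconstruction is obtained.
\item[\textbf{F2.}] Under this condition, one finite regression equation serves all such sensors. It gives a finite-dimensional observer with probing that converges exponentially without noise and has a H\"older error bound with noise. The plant need not be stable.
\item[\textbf{F3.}] For controllable single-input linear plants of order $n\ge2$ with observable linearization, the smoothness that a finite experiment with bounded input requires is found exactly, and so is the optimal noise exponent.
\end{enumerate}

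Several tools are borrowed. Fast probing was used to create virtual outputs of a known sensor in \cite{combes,yi18}. Chen--Fliess coefficients \cite{fliess81} were fitted by least squares in \cite{gray}. The matrix $\mathcal H$ below is a block of the Lie--Hankel matrix of \cite{fliess83}, and the construction of a factor follows \cite{fliess83,reutenauer}. The principle that a rough path determines the derivatives of a function along it is familiar from \cite{friz}.

Two definitions are needed. Unit vectors are denoted by $\mathrm e_i$, and gradients are rows.

{\bf Definition 1.} \emph{Two tuples of analytic vector fields $(f_0,\dots,f_m)$ and $(f'_0,\dots,f'_m)$ have a common factor of dimension $d$ at the points $x$, $x'$ if there are analytic submersions $\pi$, $\pi'$ from neighbourhoods of these points to $\mathbb R^d$, and analytic fields $\bar f_i$ near the origin, such that $\pi(x)=\pi'(x')=0$ and}
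\begin{equation}\label{factor}
D\pi\,f_i=\bar f_i\circ\pi,\quad D\pi'f'_i=\bar f_i\circ\pi',\quad i=0,\dots,m.
\end{equation}

Thus $\pi$ and $\pi'$ respond identically to every input. If $d$ is the dimension of both state spaces, the two systems differ by a local change of coordinates.

{\bf Definition 2.} \emph{Let $u(t)\in\mathbb R^m$ and $u_0\equiv1$. On a window $[t,t+\delta]$, the regressor $\varphi(\tau)$, $\tau\in[0,1]$, has one entry for each word $w$ of length $|w|\le K$ in the letters $0,\dots,m$:}
\begin{equation}\label{phi}
\varphi_\emptyset=1,\quad \tfrac{d}{d\tau}\varphi_{wi}=\varphi_w\,u_i(t+\delta\tau),\quad\varphi_{wi}(0)=0.
\end{equation}
\emph{The input is finitely exciting of order $K$ on this window, written $u\in{\rm FE}_K$, with level $\alpha>0$ if}
\begin{equation}\label{fe}
\overline\varphi:=\int_0^1\varphi\varphi^{\rm T}d\tau\ge\alpha I.
\end{equation}

\section{Problem Statement}

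The plant is
\begin{equation}\label{plant}
\dot x=f_0(x,\theta)+\sum_{i=1}^m u_if_i(x,\theta),\quad |y-h(x)|\le\nu .
\end{equation}
The state $x$ lies in an open set $\mathcal X\subset\mathbb R^n$, and the constant $\theta\in\Theta\subset\mathbb R^{n_\theta}$ is unknown. The $f_i$ are known polynomials in $p=(x,\theta)$. The signals $u$ and $y\in\mathbb R$ are measured, and $\nu\ge0$ is the noise level. \emph{The function $h$ is unknown.} The quantity to be estimated is $z=E(p)$ for a known polynomial map $E$. The main case is $z=x$. Linear plants with polynomial overparametrization correspond to $f_0=A(\theta)x$ and constant $f_1,\dots,f_m$.

Let $L_i$ be the Lie derivative along $f_i(\cdot,\theta)$, and let $L_w=L_{i_1}\cdots L_{i_k}$ for $w=i_1\dots i_k$. The observability matrix $\mathcal O_r(p)$ has the rows $\nabla_xL_wh$, $|w|\le r$.

{\bf Assumption 1.} \emph{The fields $f_i(\cdot,\theta)$ and their iterated Lie brackets span $\mathbb R^n$ at every point of $\mathcal X\times\Theta$.}

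{\bf Assumption 2.} \emph{On the operating interval $[0,t_f)$, $t_f\le\infty$, the applied input satisfies $\|u\|\le\bar u$, and $p(t)$ stays in a known compact semialgebraic set $\mathcal D\subset\mathcal X\times\Theta$.}

{\bf Assumption 3.} \emph{The function $h$ is smooth on $\mathcal X$. For known integers $r\ge0$ and $1\le\rho\le n$, the $\rho$-th largest singular value of $\mathcal O_r(p(t))$ is at least some $\beta>0$ on $[0,t_f)$.}

For $\rho=n$ this is the usual observability rank condition. For $\rho=1$ and $r=0$ it only keeps the gradient of $h$ away from zero.

The goal is to ensure, for $\nu=0$ and any prescribed $\varepsilon,\lambda>0$,
\begin{equation}\label{goal}
\|\hat z(t)-z(t)\|\le\varepsilon e^{-\lambda t},\qquad \varepsilon\le t<t_f .
\end{equation}
A probing term may be added to the control. The tuning may depend on $\bar u$, $\beta$ and bounds on the derivatives of $h$, but not on $h$ itself.

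\section{Main Result}

Two points $p=(x,\theta)$ and $q=(x',\theta')$ are said to have a common factor if the fields $f_i(\cdot,\theta)$ and $f_i(\cdot,\theta')$ have one at $x$, $x'$. The following property of the plant decides whether \eqref{goal} can be achieved.

{\bf Hypothesis 1.} \emph{If $p,q\in\mathcal X\times\Theta$ have a common factor of dimension at least $\rho$, then $E(p)=E(q)$.}

The first step of the design recovers the Lie derivatives of $h$ from the data. On a window $[t,t+\delta]$ put
\begin{equation}\label{ls}
\hat Y_w=\delta^{-|w|}\Big[\overline\varphi^{-1}\!\int_0^1\varphi(\tau)\,y(t+\delta\tau)\,d\tau\Big]_w .
\end{equation}
Neither the plant nor the sensor enters this formula.

{\bf Lemma 1.} \emph{Let $\|u\|\le\bar u$ and $\delta\le1$.}

\emph{(i) If $h\in C^K$ and $u\in{\rm FE}_K$ with level $\alpha$, then for $|w|\le K$}
\begin{equation}\label{lserr}
|\hat Y_w-L_wh(x(t))|\le C\delta^{-|w|}\big(\delta^K\omega+\nu\big).
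\end{equation}
\emph{Here $\omega$ is the largest oscillation over the window of the signals $L_vh(x(\cdot))$ with $|v|=K$, and $C=C(m,K,\bar u,\alpha)$.}

\emph{(ii) For each $K$ there are $\epsilon_0>0$ and a piecewise constant pattern $\mu:[0,1)\to\{0,\mathrm e_1,\dots,\mathrm e_m\}$ with the following property. If $\kappa>0$,}
\begin{equation}\label{probe}
u(t+\delta\tau)=u_{\rm n}(t+\delta\tau)+\kappa\mu(\tau),
\end{equation}
\emph{and the nominal control $u_{\rm n}$ varies by at most $\epsilon_0\kappa$ on the window, then $u\in{\rm FE}_K$ with a level that depends only on $m,K,\kappa,\bar u$.}

All proofs are collected in the Appendix. The requirement on $u_{\rm n}$ is met by a control that is held on each window, and by a Lipschitz control if $\delta$ is small.

The second step eliminates the sensor. Let $b_1,\dots,b_N$ be a basis of the formal Lie brackets of $f_0,\dots,f_m$ of length at most $\ell$, the $f_i$ included. Define the polynomial matrices
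\begin{equation}\label{BN}
\begin{gathered}
\mathcal B_\ell(p)=\begin{bmatrix}b_1(p)&\cdots&b_N(p)\end{bmatrix},\\
\mathcal N_\ell=\det\{\mathcal B_\ell\mathcal B_\ell^{\rm T}\}I-\mathcal B_\ell^{\rm T}{\rm adj}\{\mathcal B_\ell\mathcal B_\ell^{\rm T}\}\mathcal B_\ell .
\end{gathered}
\end{equation}
Where $\mathcal B_\ell$ has rank $n$, $\mathcal N_\ell$ is a positive multiple of the orthogonal projector onto $\ker\mathcal B_\ell$. Put
\[
K=r+\ell^2,\qquad\mathcal H(p)=\mathcal O_{K-\ell}(p)\mathcal B_\ell(p).
\]
The entries $L_{b_j}L_wh$ of $\mathcal H$ are fixed linear combinations of the $L_vh$ with $|v|\le K$. Hence \eqref{ls} provides an estimate $\hat{\mathcal H}$. Since $\mathcal B_\ell\mathcal N_\ell=0$,
\begin{equation}\label{reg}
\mathcal H(p)\,\mathcal N_\ell(p)=0 .
\end{equation}
This is a regression equation with the measurable regressor $\mathcal H$ and the known polynomial overparametrization $\mathcal N_\ell$. It holds for every sensor. The next lemma shows that one finite $\ell$ extracts $z$ from it.

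{\bf Lemma 2.} \emph{Let Assumption 1 and Hypothesis 1 hold, and let $\mathcal D$ and $r$ be given. There are $\ell$, $\gamma\in(0,1]$ and $C$, independent of $h$, such that}
\begin{equation}\label{loj}
\|E(p)-E(q)\|\le C\big(\beta^{-1}\|\mathcal H(p)\mathcal N_\ell(q)\|\big)^\gamma
\end{equation}
\emph{for all $p,q\in\mathcal D$ and all $h\in C^K$ for which the $\rho$-th singular value of $\mathcal O_r(p)$ is at least $\beta$.}

Let $t_0=0$ and $t_{k+1}=t_k+\delta_k$, where $1\ge\delta_0\ge\delta_1\ge\dots$. Let $\hat{\mathcal H}_k$ be computed on $[t_k,t_{k+1}]$. The observer is
\begin{equation}\label{obs}
\begin{gathered}
\hat p_k\in\arg\min_{q\in\mathcal D}\|\hat{\mathcal H}_k\mathcal N_\ell(q)\|,\\
\hat z(t)=E(\hat p_k),\qquad t\in[t_{k+1},t_{k+2}).
\end{gathered}
\end{equation}
Its memory consists of a clock, the held estimate, and the integrators in \eqref{phi}, \eqref{fe}, \eqref{ls}, which are reset at each $t_k$.

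{\bf Theorem 1.} \emph{Let Assumption 1 hold.}

\emph{(i) Suppose that Hypothesis 1 and Assumptions 2, 3 hold, $\ell$ is given by Lemma 2, and $u\in{\rm FE}_K$ on every window with a common level $\alpha$, for instance by \eqref{probe}. Then for $t\in[t_{k+1},t_{k+2})$, $t<t_f$,}
\begin{equation}\label{main}
\|\hat z(t)-z(t)\|\le C\big(\delta_k+\nu\delta_k^{-K}\big)^\gamma .
\end{equation}
\emph{The constant is independent of $\nu$ and of the windows. It depends on $h$ only through $\beta$ and a bound on the derivatives of orders $1,\dots,K+1$ along the trajectory. For $\nu=0$, the choice $\delta_k=\delta_0e^{-\lambda t_k/\gamma}$ with small $\delta_0$ achieves \eqref{goal}. For $0<\nu\le1$, the choice $\delta_k\equiv\nu^{1/(K+1)}$ gives an error $O(\nu^{\gamma/(K+1)})$.}

\emph{(ii) Suppose that Hypothesis 1 fails. For every $\bar u$ there are $\mathcal D$, $r$, $\beta$, $t_f$, $c>0$, two initial points and two sensors with the following property. For every input bounded by $\bar u$, both systems satisfy Assumptions 2, 3, their noise-free outputs coincide, and their values of $z$ differ by at least $c$ on $[0,t_f)$. Hence no observer and no probing achieve \eqref{goal} for small $\varepsilon$.}

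The rate $\lambda$ in (i) is obtained without knowledge of $\beta$ or of the derivative bounds, which affect only the constant. Part (ii) concerns the arbitrarily fast goal \eqref{goal}. It does not exclude slow convergence caused by stability of the plant.

For linear plants Hypothesis 1 becomes explicit.

{\bf Corollary.} \emph{Let $\dot x=A(\theta)x+B(\theta)u$ be controllable for all $\theta\in\Theta$, with $\mathcal X=\mathbb R^n$, $\rho=n$ and $z=x$. Then Hypothesis 1 holds if and only if}
\begin{enumerate}
\item[(a)] \emph{$A(\theta)$ is nonsingular for all $\theta\in\Theta$, and}
\item[(b)] \emph{$TA(\theta)=A(\theta')T$ and $TB(\theta)=B(\theta')$, with $\theta,\theta'\in\Theta$, imply $T=I$.}
\end{enumerate}

For a single input, (b) is already needed if the sensor is an unknown linear function, and (a) if it also has an unknown offset. An arbitrary unknown nonlinearity therefore adds no structural obstruction.

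Consider the single-input case further. Let $\mathcal C=[B\;AB\;\cdots\;A^{n-1}B]$ and $x=\mathcal C\xi$. Then
\begin{equation}\label{canon}
\dot\xi=A_a\xi+\mathrm e_1u,\quad A_a=\begin{bmatrix}\mathrm e_2&\cdots&\mathrm e_n&-a\end{bmatrix},
\end{equation}
where $a$ collects the coefficients of the characteristic polynomial. Put $\eta=A_a\xi$. Since $A^nB=-\mathcal Ca$ and $Ax=\mathcal C\eta$, one obtains the linear regression
\begin{equation}\label{lre}
\mathcal O_r\begin{bmatrix}-A^nB&Ax\end{bmatrix}=(\mathcal O_r\mathcal C)\begin{bmatrix}a&\eta\end{bmatrix}.
\end{equation}
Both its left side and its regressor $\mathcal O_r\mathcal C$ are estimated by \eqref{ls} with $K=r+n+1$. For $\rho=n$ the regressor has full column rank. Under (a) and (b), $x=A^{-1}\mathcal C\eta$, and the matrix $A^{-1}\mathcal C$ is a function of $a$. This is the counterpart of the algebraic state equation of \cite{gl23}.

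It remains to find how much smoothness is really needed, and whether a finite experiment can give an exact answer, as it does for a linear sensor. Both questions are settled for \eqref{canon} with $y=h(\xi)$ on a fixed interval $[0,t_e]$.

A bounded input is called \emph{$K$-rich} if, for each $\tau$ in a dense subset of $[0,t_e)$, it is ${\rm FE}_K$ on $[\tau,\tau+2^{-j}]$ for all large $j$, with a level independent of $j$.

Fix $M$ and an integer $s\ge2$. A model $(a,\xi(0),h)$ is \emph{admissible} if
\begin{itemize}
\item $\|a\|\le M$ and $\|\xi(0)\|\le M$;
\item the weak derivatives of $h$ of orders $1,\dots,s$ are bounded by $M$ on $\mathbb R^n$;
\item the Kalman observability matrix of $(\nabla h(\xi(0)),A_a)$ has determinant at least $1/M$ in modulus.
\end{itemize}
Define
\[
\mathcal E_s(\nu,u)=\sup\big\{\|a-a'\|+\|\eta(t_e)-\eta'(t_e)\|\big\},
\]
where the supremum is over pairs of admissible models whose outputs differ by at most $\nu$ on $[0,t_e]$. At noise level $\nu$, every estimator has worst-case error at least $\mathcal E_s(\nu,u)/2$. Choosing any admissible model that fits the data gives an error of at most $\mathcal E_s(2\nu,u)$.

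{\bf Theorem 2.} \emph{Let $n\ge2$ and $t_e,\bar u>0$.}

\emph{(i) For every $K$, there are $K$-rich inputs arbitrarily close in the uniform norm to any continuous input.}

\emph{(ii) Let $u$ be $n$-rich. If two models with $h,h'\in C^{n+1}$ have the same output on $[0,t_e]$, and $(\nabla h(\xi(0)),A_a)$ is observable, then $a=a'$ and $\eta\equiv\eta'$.}

\emph{(iii) If $s\ge n+2$ and $u$ is $(s-1)$-rich, then $\mathcal E_s(\nu,u)\le C\nu^{1-n/s}$ for all $\nu>0$, with $C$ independent of $\nu$.}

\emph{(iv) For each $s\ge n+1$ there are $M_0,c>0$ such that, for $M\ge M_0$, $0\le\nu\le1$ and every input with $|u|\le\bar u$,}
\[
\mathcal E_s(\nu,u)\ge\begin{cases}c\,\nu^{1-n/s},&s\ge n+2,\\ c,&s=n+1.\end{cases}
\]
\emph{These lower bounds are realized by pairs with $a=a'$.}

So $n+1$ continuous derivatives suffice, whereas $n+1$ bounded derivatives do not, even without noise. Since the lower bounds use a single plant, parametric uncertainty worsens neither the threshold nor the exponent.

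{\bf Remark 1.} \emph{The observer \eqref{obs} uses one window at a time, so \eqref{main} survives replacement of the sensor between windows, as long as the same bounds hold. On the other hand, $K$ may be large, and the minimization in \eqref{obs} is in general nonconvex. Theorem 2 describes the information in the data. It is not claimed that \eqref{obs} attains its exponent.}

\section{Examples}

Both examples are worked out analytically.

The first is the plant used in \cite{gl22,gl23}:
\[
\dot x=\begin{bmatrix}0&\theta_1+\theta_2&0\\-\theta_2&0&\theta_2\\0&-\theta_3&0\end{bmatrix}x+\begin{bmatrix}0\\0\\\theta_3\end{bmatrix}u,
\]
with $(\theta_1+\theta_2)\theta_2\theta_3\ne0$. Direct calculation gives
\[
\begin{gathered}
a={\rm col}\{0,\;(\theta_1+\theta_2+\theta_3)\theta_2,\;0\},\\
\eta={\rm col}\big\{0,\;(x_3-x_1)/\theta_3,\;x_2/(\theta_2\theta_3)\big\}.
\end{gathered}
\]
If $\theta_2$ and $\theta_3$ are known, then \eqref{lre} yields $\theta_1$, $x_2$ and $x_3-x_1$ from any unknown sensor that satisfies Assumption 3 with $\rho=3$. A common shift of $x_1$ and $x_3$ lies in $\ker A$ and cannot be recovered.

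The second is the Duffing oscillator
\[
\dot x_1=x_2,\quad\dot x_2=-\theta_1x_1-\theta_2x_1^3-\theta_3x_2+u,\quad\theta_2\ne0 .
\]
With $[f,g]=Dg\,f-Df\,g$, put $g_1=[f_1,f_0]={\rm col}\{1,-\theta_3\}$ and $g_2=[g_1,f_0]$. Then
\begin{equation}\label{duff}
\begin{gathered}
f_0=x_2g_1-(\theta_1x_1+\theta_2x_1^3)f_1,\\
g_2=-\theta_3g_1-(\theta_1+3\theta_2x_1^2)f_1,\\
[g_1,g_2]=-6\theta_2x_1f_1,\quad[g_1,[g_1,g_2]]=-6\theta_2f_1 .
\end{gathered}
\end{equation}
Fix a point $x^0$. The Lie algebra contains the fields $f_0-f_0(x^0)$ and $(x_1-x_1^0)f_1$, which vanish at $x^0$. Differentiation of \eqref{factor}, written for these fields, shows that their Jacobians at $x^0$ preserve $\ker D\pi(x^0)$. These Jacobians have no common invariant line, so every factor of positive dimension has dimension two.

Such a factor preserves linear relations among brackets, and the coefficients in \eqref{duff} determine $x$ and $\theta$. Hence Hypothesis 1 holds with $\rho=1$ and $z=(x,\theta)$. Under Assumption 2, the state and all three parameters are reconstructed from \emph{any} unknown smooth sensor whose gradient does not vanish on the operating set.

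\section{Conclusion}

For accessible polynomial plants on compact sets, common factors were shown to be the only obstruction to arbitrarily fast reconstruction through an unknown smooth sensor of given observability rank. In their absence, a finite-dimensional observer with small probing achieves it. For single-input linear plants, the smoothness threshold and the noise exponent of a finite experiment were determined. The corresponding sharp values for multi-input and nonlinear plants remain open.

\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of Lemma 1}

(i) Every $C^1$ function $\phi$ satisfies $\frac{d}{dt}\phi(x)=\sum_{i=0}^mu_iL_i\phi(x)$ almost everywhere. Integrate this identity for $h$, then for the $L_ih$, and so on, $K$ times. Replace the last integrands $L_vh$, $|v|=K$, by their initial values. This gives
\[
y(t+\delta\tau)=\sum_{|w|\le K}\delta^{|w|}\varphi_w(\tau)L_wh(x(t))+R(\tau),
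\]
with $|R|\le C\delta^K\omega+\nu$. Since $\varphi$ is bounded and $\|\overline\varphi^{-1}\|\le1/\alpha$, substitution in \eqref{ls} proves \eqref{lserr}.

(ii) Consider the algebra of polynomials in noncommuting letters $X_0,\dots,X_m$, truncated at degree $K$, and put $S=\sum_w\varphi_wX_w$. If the input equals $0$ or $\mathrm e_i$ for a time $\tau$, then $S$ is multiplied on the right by $e^{\tau X_0}$ or $e^{\tau(X_0+X_i)}$. The products of such exponentials span a subalgebra. Differentiation at $\tau=0$ shows that it contains all letters, so it is the whole algebra.

Suppose that the values taken by $S$ so far span a proper subspace. The current value $S$ is invertible, so $SP$ lies outside that subspace for some product $P$. Append the input that generates $P$. After finitely many steps the values of $S$ span the algebra, which means that the continuous functions $\varphi_w$ are linearly independent. Rescaling time to $[0,1]$ multiplies them by positive constants. This defines a pattern $\mu$ with a positive definite Gram matrix.

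The Gram matrix is continuous in the uniform norm of the input. Hence it has a uniform positive lower bound for all $\tilde\mu$ within some distance $\epsilon_0$ of $\mu$. The input \eqref{probe} has the form $v_0+\kappa\tilde\mu$ with such a $\tilde\mu$ and a bounded constant $v_0$. Its regressor is obtained from that of $\tilde\mu$ by tensor powers of the invertible linear map $(u_0,\tilde\mu)\mapsto(u_0,v_0u_0+\kappa\tilde\mu)$. Their inverses are bounded in terms of $m,K,\kappa,\bar u$, which proves the claim.

\subsection{Proof of Lemma 2}

Let $\mathfrak A$ be the free associative algebra on $X_0,\dots,X_m$, and let $\mathfrak L\subset\mathfrak A$ be the free Lie algebra. An element $g\in\mathfrak A$ defines a differential operator $L_g$, and an element $b\in\mathfrak L$ defines a vector field. By Assumption 1, the subalgebra
\[
\mathfrak g_p=\{b\in\mathfrak L:b(p)=0\}
\]
has codimension $n$. Let $\mathfrak k$ be the subalgebra generated by $\mathfrak g_p$ and $\mathfrak g_q$.

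\emph{Step 1: if $\mathfrak k$ has codimension $d\ge1$, then $p$ and $q$ have a common factor of dimension $d$.}

Choose $c_1,\dots,c_d\in\mathfrak L$ that form a basis modulo $\mathfrak k$, and $c_{d+1},\dots,c_n\in\mathfrak k$ that form a basis of $\mathfrak k$ modulo $\mathfrak g_p$. Let $\Gamma(\sigma)$ be the point reached from $x$ by following $c_n$ for time $\sigma_n$, then $c_{n-1}$ for time $\sigma_{n-1}$, and so on. This is an analytic chart. For an analytic germ $\phi$ at $x$,
\begin{equation}\label{taylor}
\partial_\sigma^k(\phi\circ\Gamma)(0)=L_{c_n}^{k_n}\cdots L_{c_1}^{k_1}\phi(x).
\end{equation}

Order a basis of $\mathfrak L$ by listing a basis of $\mathfrak g_p$ first and then $c_n,\dots,c_1$. By the Poincar\'e--Birkhoff--Witt theorem, the ordered monomials form a basis of $\mathfrak A$. Those that begin with an element of $\mathfrak k$ span the right ideal $\mathfrak k\mathfrak A$. The remaining ones are $c_d^{k_d}\cdots c_1^{k_1}$.

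Let $\mathcal F$ be the space of analytic germs with $L_g\phi(x)=0$ for all $g\in\mathfrak k\mathfrak A$. A monomial that begins with an element of $\mathfrak g_p$ gives zero at $x$ for every germ. By \eqref{taylor}, therefore, $\phi\in\mathcal F$ exactly when $\phi\circ\Gamma$ depends only on $\sigma_1,\dots,\sigma_d$. Let $\pi$ consist of these $d$ coordinates. Since $\mathfrak k\mathfrak A$ is a right ideal, each $L_i$ preserves $\mathcal F$. Hence $L_i\pi=\bar f_i\circ\pi$ for analytic fields $\bar f_i$.

The functional $g\mapsto L_g\pi_j(x)$ vanishes on $\mathfrak k\mathfrak A$. It equals one on $c_j$ and zero on the other monomials $c_d^{k_d}\cdots c_1^{k_1}$. It thus depends only on $\mathfrak k$ and $c_1,\dots,c_d$. By \eqref{taylor}, its values on $c_d^{k_d}\cdots c_1^{k_1}X_i$ are the derivatives at zero of the $j$-th component of $\bar f_i$. The same construction at $q$, with the same $c_1,\dots,c_d$, therefore gives the same fields $\bar f_i$.

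\emph{Step 2: choice of $\ell$.}

By compactness, some $\mathcal B_{\ell_0}$ has rank $n$ on $\mathcal D$. For $j\ge\ell_0$ and $p\in\mathcal D$, regard the columns of $\mathcal N_j(p)$ as elements of $\mathfrak L$. They span the elements of $\mathfrak g_p$ of degree at most $j$.

Form all iterated brackets in $\mathfrak L$ with between one and $\ell$ factors, each factor being a column of $\mathcal N_j(p)$ or $\mathcal N_j(q)$ with $\ell_0\le j\le\ell$. Let $\mathcal G_\ell(p,q)$ be the matrix of their values at $p$. It is polynomial in $(p,q)$, so the sets
\[
Z_\ell=\{(p,q):{\rm rank}\,\mathcal G_\ell(p,q)\le n-\rho\}
\]
are algebraic. They decrease with $\ell$, and by Hilbert's basis theorem they stabilize. Fix $\ell$ with $Z_\ell=\bigcap_jZ_j$.

For $(p,q)\in Z_\ell\cap\mathcal D^2$, the values of $\mathfrak k$ at $p$ span at most $n-\rho$ dimensions. Since $\mathfrak k\supset\mathfrak g_p$, its codimension is at least $\rho$. Step 1 and Hypothesis 1 give $E(p)=E(q)$.

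\emph{Step 3: the inequality.}

The \L ojasiewicz inequality \cite[Cor.~2.6.7]{bcr} states the following. If $F_1$, $F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_2|\le C|F_1|^\gamma$ for some $C$ and $\gamma\in(0,1]$. Apply it on the set of $(p,q,V)$ with $p,q\in\mathcal D$ and $V\in\mathbb R^{\rho\times n}$, $VV^{\rm T}=I$. By Step 2,
\[
\|E(p)-E(q)\|\le C\|V\mathcal G_\ell(p,q)\|^\gamma .
\]
Take for the rows of $V$ the first $\rho$ right singular vectors of $\mathcal O_r(p)$. Then $\|V\mathcal G_\ell\|\le\beta^{-1}\|\mathcal O_r\mathcal G_\ell\|$. It remains to show that
\begin{equation}\label{last}
\|\mathcal O_r(p)\mathcal G_\ell(p,q)\|\le C\|\mathcal H(p)\mathcal N_\ell(q)\|.
\end{equation}

An entry on the left is $L_bL_wh(x)$, where $|w|\le r$ and $b$ is one of the brackets of Step 2. Expand $b$ into products. Each term has the form $\pm L_cL_gh(x)$, where $c$ is the first factor. The element $g$ has bounded coefficients and degree at most $\ell(\ell-1)+r=K-\ell$.

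If $c\in\mathfrak g_p$, the term is zero. Otherwise the coefficient vector of $c$ lies in $\ker\mathcal B_\ell(q)$, so
\[
c=\mathcal N_\ell(q)c/\det\{\mathcal B_\ell(q)\mathcal B_\ell^{\rm T}(q)\}.
\]
The determinant is bounded below on $\mathcal D$. The term is therefore a combination of entries of $\mathcal H(p)\mathcal N_\ell(q)$ with bounded coefficients that do not depend on $h$. This proves \eqref{last}.

\subsection{Proof of Theorem 1 and the Corollary}

(i) Let $p=p(t_k)$. In \eqref{lserr} one has $\omega\le C\delta_k$, so
\[
\epsilon_k:=\|\hat{\mathcal H}_k-\mathcal H(p)\|\le C(\delta_k+\nu\delta_k^{-K}).
\]
By \eqref{obs}, \eqref{reg} and boundedness of $\mathcal N_\ell$ on $\mathcal D$,
\[
\|\mathcal H(p)\mathcal N_\ell(\hat p_k)\|\le\|\hat{\mathcal H}_k\mathcal N_\ell(p)\|+C\epsilon_k\le2C\epsilon_k .
\]
Lemma 2 bounds $\|E(\hat p_k)-z(t_k)\|$ by $C\epsilon_k^\gamma$. Also, $\|z(t)-z(t_k)\|\le C\delta_k\le C\delta_k^\gamma$ for $t_k\le t<t_{k+2}$. This proves \eqref{main}.

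For the exponential schedule $t_k\to\infty$, because bounded $t_k$ would keep $\delta_k$ bounded below. Since $t_k\ge t-2$, the error for $\nu=0$ and $t\ge\delta_0$ is at most $C\delta_0^\gamma e^{2\lambda}e^{-\lambda t}$. This gives \eqref{goal} for small $\delta_0$. The bound for $\nu>0$ follows by substitution.

(ii) Let $p$, $q$ have a common factor of dimension $d\ge\rho$, with $E(p)\ne E(q)$. Near $x$ and $x'$ put
\[
h=\tfrac12\|\pi\|^2,\qquad h'=\tfrac12\|\pi'\|^2,
\]
and extend both by smooth cutoffs. Since $\pi(x)=0$, every $b\in\mathfrak L$ satisfies
\[
\nabla L_bh(x)=\big(D\pi(x)b(p)\big)^{\rm T}D\pi(x).
\]
By Assumption 1, $\mathcal O_r(p)$ has rank at least $d$ for large $r$. The same holds for $h'$ at $q$.

Let $\mathcal D$ consist of small closed balls about $x$ and $x'$, with the parameters $\theta$ and $\theta'$ respectively. Choose them so that the rank bounds persist and the values of $E$ stay apart. For small $t_f$, both trajectories remain in their balls for every input bounded by $\bar u$. By \eqref{factor}, $\pi(x(t))$ and $\pi'(x'(t))$ solve the same initial value problem. The outputs therefore coincide.

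For the Corollary, write $A',B'$ for the matrices at $\theta'$. A common factor of dimension $n$ is a local diffeomorphism that carries each bracket to the corresponding bracket. It carries the constant columns of $A^jB$, which span $\mathbb R^n$, to constant fields. It is therefore affine, $x\mapsto Tx+x_*$. Such a map relates the two plants exactly when
\[
TA=A'T,\qquad TB=B',\qquad A'x_*=0 .
\]
By controllability, the first two equations force $T$ to be invertible. All these maps are the identity if and only if (a) and (b) hold.

\subsection{Proof of Theorem 2}

(i) Take the pattern $\mu$ to be right-continuous. Define
\[
\bar\mu\big(2^{-j}(1+\tau)\big)=\mu(\tau),\qquad j\in\mathbb Z,\ \tau\in[0,1),
\]
and $\bar\mu(t)=0$ for $t\le0$. Then $\bar\mu(2t)=\bar\mu(t)$. On $[1/2,1]$, the series $S$ of $\bar\mu$ is the invertible element $S(1/2)$ times the series of the rescaled pattern. So $\bar\mu\in{\rm FE}_K$ on $[0,1]$. The perturbation argument of Lemma 1(ii) applies to $\bar\mu$ with some tolerance $\bar\epsilon$.

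Let $\tau_1,\tau_2,\dots$ be distinct and dense in $[0,t_e)$. Choose $c_0\in(0,1)$ with $c_0/(1-c_0)\le\bar\epsilon/2$. For a continuous $u_{\rm n}$ put
\[
u(t)=u_{\rm n}(t)+\kappa\sum_{i\ge1}c_0^i\,\bar\mu(t-\tau_i).
\]
At $\tau_i$, the function $u_{\rm n}$ and the terms with smaller index are right-continuous. The terms with larger index total at most $\kappa c_0^i\bar\epsilon/2$. On all short dyadic windows starting at $\tau_i$, the rescaled input is thus a constant plus $\kappa c_0^i$ times an $\bar\epsilon$-perturbation of $\bar\mu$. Hence $u$ is $K$-rich for every $\kappa>0$.

\emph{Two consequences of richness.} Note that ${\rm FE}_K$ implies ${\rm FE}_n$ for $K\ge n$. Let $u$ be $n$-rich. Apply \eqref{lserr} with $K=n$, $\nu=0$ and $\delta\to0$. It shows that the record of a $C^n$ output determines all its Lie derivatives of order at most $n$. This holds at a dense set of times, and by continuity at all times.

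For \eqref{canon}, the brackets of length at most $n$ include $A_a\xi$ and $\mathrm e_1,\dots,\mathrm e_n$. They are given by the same formal brackets for every $a$. Therefore:
\begin{enumerate}
\item[(R1)] if $h\in C^n$, the record determines $Y(t)=\nabla h(\xi(t))$ and $Y(t)\eta(t)$;
\item[(R2)] if $G(t,\xi)$ is $C^n$ and vanishes along the trajectory, then so does $\partial_tG$.
\end{enumerate}
For (R2), append $t$ to the state and treat $G$ as the output. The brackets of length at most $n$ then span $\mathbb R^{n+1}$, so the full differential of $G$ vanishes along the trajectory.

For two models put $\tilde a=a'-a$, $\tilde\eta=\eta-\eta'$ and $\zeta'=\xi'_n$. Then $\tilde\eta=A_a(\xi-\xi')+\tilde a\zeta'$ and $\dot\xi-\dot\xi'=\tilde\eta$. Hence
\begin{equation}\label{diff}
\dot{\tilde\eta}=A_a\tilde\eta+\tilde a\dot\zeta' .
\end{equation}

\emph{Claim. Let $u$ be $n$-rich, $h'\in C^{n+1}$ and $Y=\nabla h'(\xi')$, with $(Y(0),A_a)$ observable. If a constant vector $\tilde a$ and a function $\tilde\eta$ satisfy \eqref{diff} and $Y\tilde\eta\equiv0$, then both are zero.}

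The signal $\zeta'$ has relative degree $n$, so it has $n$ bounded derivatives and is $C^{n-1}$. The function $\vartheta=\tilde\eta-\tilde a\zeta'$ satisfies
\[
\dot\vartheta=A_a\tilde\eta=A_a\vartheta+A_a\tilde a\zeta',
\]
and is therefore $C^n$. Suppose that $YA_a^j\tilde\eta\equiv0$ for some $j\ge0$. Then
\[
G(t,\xi)=\nabla h'(\xi)A_a^j\big(\vartheta(t)+\tilde a\xi_n\big)
\]
is $C^n$ and vanishes along $\xi'$. By (R2), $\partial_tG=YA_a^{j+1}\tilde\eta\equiv0$.

No smoothness is lost in this step, so induction gives $YA_a^j\tilde\eta\equiv0$ for all $j$. The pair $(Y(t),A_a)$ is observable near $t=0$, so $\tilde\eta=0$ there. By \eqref{diff}, $\tilde a\dot\zeta'=0$ there as well. If $\zeta'$ were constant on an interval, $u$ would be constant almost everywhere on it, contrary to richness. Hence $\tilde a=0$, and \eqref{diff} gives $\tilde\eta\equiv0$. The Claim is proved.

(ii) By (R1), the two models have the same $Y$, and $Y\tilde\eta\equiv0$. The Claim applies.

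(iii) Let $\epsilon=\|\tilde a\|+\|\tilde\eta(0)\|$. By \eqref{diff}, $\|\tilde\eta(t_e)\|\le C\epsilon$. If the assertion fails, there is a sequence of admissible pairs, with output differences at most $\nu_k>0$, such that $\nu_k^{1-n/s}/\epsilon_k\to0$. The $\epsilon_k$ are bounded, so $\nu_k\to0$.

Fix a time $\tau$ from the dense set. Apply \eqref{lserr} to both models with the same record, with $K=s-1$ and a dyadic $\delta$ comparable to $\nu_k^{1/s}$. Here $\omega\le C\delta$. The Lie derivatives of order at most $n$ of the two models thus differ at $\tau$ by at most $C_\tau\nu_k^{1-n/s}$. Since $Y\tilde\eta=(Y\eta-Y'\eta')-(Y-Y')\eta'$,
\begin{equation}\label{small}
\|Y_k(\tau)-Y'_k(\tau)\|+|Y_k(\tau)\tilde\eta_k(\tau)|=o(\epsilon_k).
\end{equation}

Pass to a subsequence along which the parameters, the initial states and $(\tilde a_k,\tilde\eta_k(0))/\epsilon_k$ converge. By the Arzel\`a--Ascoli theorem, the sensors can be assumed to converge locally in $C^{s-1}$, after constants are subtracted. Their limits are $C^{n+1}$ because $s\ge n+2$.

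The functions $\tilde\eta_k/\epsilon_k$ converge uniformly to a solution of \eqref{diff} for the limiting $A_a$ and $\zeta'$, with $\|\tilde a\|+\|\tilde\eta(0)\|=1$. By \eqref{small} and continuity, the limiting models have the same $Y$, and $Y\tilde\eta\equiv0$. The determinant bound passes to the limit. This contradicts the Claim.

(iv) Let $A_a$ have the eigenvalues $-1,\dots,-n$, and put $\psi(t)=e^{-t}+e^{-2t}$. Let $\zeta^0$ be the response of $\xi_n$ to $u$ from the zero state. For every $\Lambda$, the signal
\[
\zeta^\Lambda=\zeta^0+\Lambda\psi
\]
is the last coordinate of a trajectory of \eqref{canon}, whose initial state does not depend on $u$. Since $n\ge2$, the last coordinate of its vector $\eta$ is $\dot\zeta^\Lambda$.

Fix $\Lambda$ so large that $\dot\zeta^\Lambda\le-1$ on $[0,t_e]$ for all $|u|\le\bar u$. For $\Lambda\le\Lambda'\le\Lambda+1$, the inverse function $(\zeta^{\Lambda'})^{-1}$ then has $n$ derivatives bounded independently of $u$. The same is true of its composition with a fixed smooth function. Such compositions are extended to $\mathbb R$, with bounds of the same kind, by cut-off Taylor polynomials.

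\emph{The case $s\ge n+2$.} The first model has the trajectory $\zeta^\Lambda$ and the sensor $h=\xi_n$. The second has the trajectory $\zeta^{\Lambda+\epsilon}$ with $0<\epsilon\le1$. Put $g=\psi\circ(\zeta^{\Lambda+\epsilon})^{-1}$. Let $g_\delta$ be its mollification at scale $\delta\le1$, by a kernel whose moments of orders $1,\dots,n-1$ vanish. Then
\[
|g-g_\delta|\le C\delta^n,\qquad|g_\delta^{(j)}|\le C\delta^{\min(0,\,n-j)},\quad j\le s.
\]
For $\nu>0$ choose
\[
h'=\xi_n-\epsilon g_\delta(\xi_n),\qquad\delta=\nu^{1/s},\qquad\epsilon=c_1\delta^{s-n},
\]
with a small constant $c_1$. Both models are admissible for large $M$. Their outputs differ by $\epsilon|g-g_\delta|\le\nu$. On the other hand,
\[
\|\tilde\eta(t_e)\|\ge\epsilon|\dot\psi(t_e)|=c\,\nu^{1-n/s}.
\]

\emph{The case $s=n+1$.} Put $\chi=-\ddot\psi/\dot\psi$, which takes values in $(1,2)$. For $i=0,1$, let $\Phi_i$ be a primitive of $\chi\circ(\zeta^{\Lambda+i})^{-1}$. Model $i$ has the trajectory $\zeta^{\Lambda+i}$ and the sensor
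\[
h_i(\xi)=\mathrm e_n^{\rm T}A_a\xi+\Phi_i(\xi_n).
\]
Its derivatives of orders $1,\dots,n+1$ are bounded independently of $u$. Along the trajectory, $\nabla h_i=\mathrm e_n^{\rm T}(A_a+\chi I)$. This forms an observable pair with $A_a$, because $(\mathrm e_n^{\rm T},A_a)$ is observable and $-\chi$ is not an eigenvalue. Both models are thus admissible for large $M$. Their outputs satisfy
\[
\dot y_1-\dot y_0=\ddot\psi+\chi\dot\psi=0,
\]
so they coincide for a suitable constant in $\Phi_1$. Yet $\|\tilde\eta(t_e)\|\ge|\dot\psi(t_e)|>0$. This completes the proof.

\begin{thebibliography}{99}
\bibitem{carroll} R. Carroll and D. Lindorff, ``An adaptive observer for single-input single-output linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, 1973.
\bibitem{kreis} G. Kreisselmeier, ``Adaptive observers with exponential rate of convergence,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
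\bibitem{gl22} A. Glushchenko and K. Lastochkin, ``Exponentially stable adaptive observation for systems parameterized by unknown physical parameters,'' arXiv:2212.08405.
\bibitem{gl23} A. Glushchenko and K. Lastochkin, ``Parameter estimation-based observer for linear systems with polynomial overparametrization,'' arXiv:2301.07342.
\bibitem{gpebo} R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, and D. Dochain, ``Generalized parameter estimation-based observers: Application to power systems and chemical--biological reactors,'' \emph{Automatica}, vol.~129, 2021.
\bibitem{gl23b} A. Glushchenko and K. Lastochkin, ``Parameter estimation-based states reconstruction of uncertain linear systems with overparameterization and unknown additive perturbations,'' arXiv:2308.10289.
\bibitem{tyukin} I. Tyukin, E. Steur, H. Nijmeijer, and C. van Leeuwen, ``Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters,'' arXiv:0903.2361.
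\bibitem{afri} C. Afri, V. Andrieu, L. Bako, and P. Dufour, ``State and parameter estimation: A nonlinear Luenberger observer approach,'' arXiv:1511.07687.
\bibitem{yi26} B. Yi, L. Fang, and R. Ortega, ``On the solvability of parameter estimation-based observers for nonlinear systems,'' arXiv:2603.09076.
\bibitem{greblicki} W. Greblicki, ``Nonparametric identification of Wiener systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
\bibitem{bai} E.-W. Bai and J. Reyland, ``Towards identification of Wiener systems with the least amount of a priori information on the nonlinearity,'' \emph{Automatica}, vol.~44, 2008.
\bibitem{richid} Z. Mhammedi \emph{et al.}, ``Learning the linear quadratic regulator from nonlinear observations,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{sussmann} H. J. Sussmann, ``Existence and uniqueness of minimal realizations of nonlinear systems,'' \emph{Math. Systems Theory}, vol.~10, 1977.
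\bibitem{fliess83} M. Fliess, ``R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives,'' \emph{Invent. Math.}, vol.~71, 1983.
\bibitem{vajda} S. Vajda, K. R. Godfrey, and H. Rabitz, ``Similarity transformation approach to identifiability analysis of nonlinear compartmental models,'' \emph{Math. Biosci.}, vol.~93, 1989.
\bibitem{sontagwang} E. D. Sontag and Y. Wang, ``Uniformly universal inputs,'' in \emph{Analysis and Design of Nonlinear Control Systems}. Springer, 2008.
\bibitem{combes} P. Combes, A. K. Jebai, F. Malrait, P. Martin, and P. Rouchon, ``Adding virtual measurements by signal injection,'' in \emph{Proc. Amer. Control Conf.}, 2016.
\bibitem{yi18} B. Yi, R. Ortega, and W. Zhang, ``Relaxing the conditions for parameter estimation-based observers of nonlinear systems via signal injection,'' \emph{Syst. Control Lett.}, vol.~111, 2018.
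\bibitem{fliess81} M. Fliess, ``Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives,'' \emph{Bull. Soc. Math. France}, vol.~109, 1981.
\bibitem{gray} W. S. Gray, G. S. Venkatesh, and L. A. Duffaut Espinosa, ``Nonlinear system identification for multivariable control via discrete-time Chen--Fliess series,'' \emph{Automatica}, vol.~119, 2020.
\bibitem{reutenauer} C. Reutenauer, ``The local realization of generating series of finite Lie rank,'' in \emph{Algebraic and Geometric Methods in Nonlinear Control Theory}. Reidel, 1986.
\bibitem{friz} P. Friz and A. Shekhar, ``Doob--Meyer for rough paths,'' \emph{Bull. Inst. Math. Acad. Sin.}, vol.~8, 2013.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
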